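# How Large a Sparse Signal Can Pass for Noise: A Staircase of Detection Limits in Supersaturated Designs

Claude

*Autonomous unpublished manuscript*

Ye (1998) showed that dense random effects can be mistaken for error variance, so that his corrections for model selection require some form of sparsity. I study how large a *sparse* signal can be mistaken in the same way. The setting is a normal linear model with unknown variance, $n$ observations, $q$ candidate variables, and at most $k$ active ones, where $k\ge\sqrt q$. Fix an integer $s\ge2$, and let $q/k$ lie between $(n/k)^{s-1}$ and $(n/k)^s$, a sufficiently large constant factor away from each end. I construct a design in which a signal with noncentrality of order $k^{1-1/s}q^{1/(2s)}$ is nearly indistinguishable from pure noise. This order is optimal, over all designs, for weakly correlated random effects. For fixed effects whose active columns are well conditioned, it is optimal over all designs when $s=2$, and over designs with a bounded aliasing index for every $s$. The worst-case detection limit for weakly correlated effects is therefore a staircase: multiplying $q$ by a constant can raise it by a power of $n$.

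KEY WORDS: BCH code; Effect sparsity; Goodness of fit; Harmonic polynomial; Minimax testing; Unknown variance.

## 1. INTRODUCTION

In a classical linear model, the residuals tell us how large the noise is, and an $F$ test tells us whether anything else is present. When the candidate variables are at least as numerous as the observations, the full model usually leaves no residuals. The analyst must then select a model and judge it on the same data. Ye (1998) used generalized degrees of freedom (GDF) to correct the resulting variance estimate and $R^2$, thereby extending the half-normal plot to general designs.

His Example 6 marks a limit to any such correction. If the design is square and orthonormal and the coefficients are iid normal with mean zero, then the response is itself white noise. The remedy is to assume that only $k$ of the $q$ variables are active. This article asks how much that assumption buys. If some variables do affect the response, how large must the noncentrality $\|X\beta\|^2/\sigma^2$ be before any statistic can show it?

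Several parts of the answer are known. Combining the $F$ tests of all subsets detects a noncentrality of order $k\log(eq/k)$ in every design, provided that this quantity is small relative to $n$ (Baraud, Huet, and Laurent 2003). Verzelen (2012) showed that this order cannot be improved in the worst design when $k\le q^{1/3}$; see also Ingster, Tsybakov, and Verzelen (2010).

For $k\ge\sqrt q$, the designs that have been analyzed are much easier. For independent normal covariates with $n\le q\ll n^2$, the limit has order $\sqrt q$ (Verzelen and Gassiat 2018; Carpentier and Verzelen 2021). For the square orthonormal design with $k/n$ small, it has order $k^{1/2}n^{1/4}$ (Carpentier and Verzelen 2019). This last result is the closest to the present work. As far as I know, the larger of these two quantities has been the best lower bound for the worst fixed design.

I show that other designs are harder by a power of $n$. The relevant rates are

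$$r_s=k\,(q/k^2)^{1/(2s)}=k^{1-1/s}q^{1/(2s)},\qquad s=1,2,3,\ldots. \tag{1}$$

Here $r_1=\sqrt q$ is the rate of the $F$ test, and $r_2$ reduces to the orthonormal rate when $q=n$. Each time $q$ passes a value of order $n^s/k^{s-1}$, there are enough columns for a sparse signal to imitate two more moments of normal noise. The lower bound then moves from $r_s$ to $r_{s+1}$.

Section 2 defines the detection limit. Section 3 gives the construction and the lower bound, which applies to every procedure. Section 4 gives matching upper bounds. They assume either weakly correlated random effects, or well-conditioned fixed effects together with (for $s\ge3$) a bound on aliasing. Section 5 discusses what remains open. Proofs are in the Appendix.

Throughout, the errors are normal and $s$ is fixed. Constants may depend on $s$, but never on $n$, $q$, or $k$.

## 2. THE DETECTION LIMIT OF A DESIGN

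Consider the model

$$Y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim \mathrm N(0,I_n), \tag{2}$$

where $X$ is a known $n\times q$ matrix with unit columns $x_1,\ldots,x_q$, and $\sigma>0$ is unknown. At most $k\le q$ entries of $\beta$ are nonzero. The *size* of the signal is $\|X\beta\|^2/\sigma^2$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ when $\beta=0$, whatever the value of $\sigma$. Fix $\alpha\in(0,1/2)$ and $\Lambda\ge1$.

*Definition 1.* A fixed $\beta$ with support $S$ is *well conditioned* if the eigenvalues of $X_S'X_S$ lie in $[1/\Lambda,\Lambda]$.

*Definition 2.* A random $\beta$, independent of $\varepsilon$, is *weakly correlated* if the standardized vector $b=\beta/\|X\beta\|$ satisfies $E(bb')\preceq D$ for some diagonal matrix $D$ with $\operatorname{tr}D\le\Lambda$.

Neither definition restricts the inactive columns. Definition 2 holds whenever the effects are centered and uncorrelated and $\|X\beta\|^2\ge E\|X\beta\|^2/\Lambda$ almost surely. It also holds, with $\Lambda=1$, in Ye's Example 6. The support and magnitudes of the effects may be strongly dependent.

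*Definition 3.* The *detection limit* of $X$ for a class of alternatives is the infimum of the numbers $\rho$ with the following property: some level-$\alpha$ test has power at least $1-\alpha$, for all $\sigma$, against every member of the class whose size is at least $\rho$. For random $\beta$, the size must be at least $\rho$ almost surely, and power is averaged over $\beta$.

Write $\rho_F(X)$, $\rho_C(X)$, and $\rho_R(X)$ for the limits against all fixed effects, well-conditioned fixed effects, and weakly correlated random effects. Clearly $\rho_F\ge\rho_C$. Up to normalization, $\sup_X\rho_F(X)$ is the worst-case quantity studied by Verzelen (2012).

I also use the *aliasing index*

$$\mathcal A_s(X)=\frac1q\sum_{i,j=1}^q(x_i'x_j)^{2s},$$

which equals 1 for an orthonormal design.

## 3. SPARSE SIGNALS THAT IMITATE NOISE

### 3.1 The Lower Bound

*Theorem 1.* Let $s\ge2$ and $0<\eta<1$. There are positive constants $c,C$ depending only on $(s,\eta)$, and a constant $\Lambda_s$ depending only on $s$, with the following property. If

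$$q\le k^2\quad\text{and}\quad C(n/k)^{s-1}\le q/k\le(n/k)^s, \tag{3}$$

then there are a design $X$ and a random $k$-sparse $\beta$ such that:

a. $\|X\beta\|^2\ge c\,r_s$ almost surely.

b. For some $\delta>0$, the law of $X\beta+\varepsilon$ is within $\eta$ of $\mathrm N(0,(1+\delta)I_n)$ in total variation.

c. $\mathcal A_s(X)\le\Lambda_s$. With $\Lambda=\Lambda_s$, the vector $\beta$ is weakly correlated, and each of its values is well conditioned.

Under this signal, every statistic computed from $(X,Y)$ has almost the distribution that it has under pure noise. This includes the corrected $R^2$, an estimated GDF, and the model chosen by generalized cross-validation. A procedure that returns the null model with probability $1-\alpha$ on noise also returns it here with probability at least $1-\alpha-\eta$.

### 3.2 The Construction

The design is block diagonal, with blocks of $m$ rows, where $m$ is a power of 2 of order $n/k$. Only a bounded number of variables can be active in a typical block. The aim is to make their sum agree with a normal vector in all moments of degree below $2s$.

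Index the rows of a block by the field $\mathbb F_m$. Let $\mathcal V$ be an additive subgroup of $\mathbb F_m$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_2$. Consider the sign vectors

$$w(z)=\pm(-1)^{\operatorname{Tr}(a_1z+a_2z^3+\cdots+a_sz^{2s-1})},\qquad a_1,\ldots,a_{s-1}\in\mathbb F_m,\quad a_s\in\mathcal V. \tag{4}$$

They form a group $\mathcal W$ under coordinatewise multiplication, and $\mathcal W$ lies between the duals of two extended BCH codes. For large $m$ it has $2M$ elements, where $M=m^{s-1}|\mathcal V|$ can be any power of 2 in $[m^{s-1},m^s]$. The columns of the block are the vectors $w/\sqrt m$, one from each pair $\pm w$.

Any $2s-1$ coordinates of a uniformly chosen $w$ are independent. They are signs, however, so their fourth moment is not the normal one. To repair this, choose an integer $\ell$ and a function $\psi:\{-1,1\}^\ell\to\mathbb R$ whose first $2s-1$ moments under the uniform law are those of $\mathrm N(0,1)$. Both depend only on $s$. Draw $w_1,\ldots,w_\ell$ independently and uniformly from $\mathcal W$, and set

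$$\xi(z)=m^{-1/2}\psi\bigl(w_1(z),\ldots,w_\ell(z)\bigr).$$

Although $\psi$ is nonlinear, its multilinear expansion gives

$$\xi=\sum_{\emptyset\ne I\subset\{1,\ldots,\ell\}}\hat\psi(I)\,\frac{w_I}{\sqrt m},\qquad w_I=\prod_{i\in I}w_i\in\mathcal W. \tag{5}$$

Thus $\xi$ is a linear combination of fewer than $J=2^\ell$ columns of the block. In the language of factorial experiments, every interaction of columns is again a column.

*Lemma 1.* For $m\ge(4sJ)^2$ and $0<a\le1$, the Kullback–Leibler divergence of the law of $\sqrt a\,\xi+\varepsilon$ from $\mathrm N(0,(1+a/m)I_m)$ is at most $C_sa^{2s}/M$. Here $\varepsilon\sim\mathrm N(0,I_m)$ is independent of $\xi$.

There are of order $k$ blocks, and $M$ has order $q/k$. The total divergence therefore has order at most $a^{2s}k^2/q$, while the signal has size of order $ka$. This gives (1).

*Remark 1.* Limited independence from BCH codes goes back to Alon, Babai, and Itai (1986), and moment matching is a standard route to lower bounds (Lepski, Nemirovski, and Spokoiny 1999). Kuperberg (2006) used BCH codes to build small cubature formulas. A construction with one active column per block would need a normal cubature of degree $2s-1$ supported on $O(m^{s-1})$ lines, which his formulas do not supply for general $s$. Identity (5) removes that need at the price of a constant factor in $k$.

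## 4. MATCHING UPPER BOUNDS

### 4.1 Random Effects

No design can hide a weakly correlated signal of larger order than the one in Theorem 1.

*Theorem 2.* Let $s\ge2$. There are positive constants $c,C$ depending only on $(s,\alpha,\Lambda)$ such that, if

$$q\le k^2\quad\text{and}\quad q/k\le c(n/k)^s, \tag{6}$$

then $\rho_R(X)\le Cr_s$ for every design $X$.

The test is built from harmonic polynomials evaluated at $Y/\|Y\|$, as in the uniformity tests of Giné (1975). The mean of a harmonic polynomial is unchanged by spherical noise, so no estimate of $\sigma$ is needed. The polynomials depend on the design, and for an arbitrary design I obtain them by a minimax argument.

### 4.2 Fixed Effects

*Theorem 3.* Let $s\ge2$. There are positive constants $c,C$ depending only on $(s,\alpha,\Lambda)$ such that the following hold under (6).

a. If $\mathcal A_s(X)\le\Lambda$, then $\rho_C(X)\le Cr_s$.

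b. If $s=2$ and $q\ge n$, then $\rho_C(X)\le Cr_2$ for every design $X$.

The test in part (a) is explicit. Let $g_s$ be the monic Gegenbauer polynomial of degree $2s$ for the unit sphere in $\mathbb R^n$. The test rejects for large absolute values of

$$\sum_{i=1}^q g_s\bigl(x_i'Y/\|Y\|\bigr). \tag{7}$$

It uses only the marginal correlations and involves no search over subsets.

### 4.3 The Staircase

Taking $\eta<1-2\alpha$ in Theorem 1 gives the following result.

*Corollary 1.* Let $s\ge2$ and $\Lambda\ge\Lambda_s$. For suitable $c,C$ depending only on $(s,\alpha,\Lambda)$, suppose that $q\le k^2$ and $C(n/k)^{s-1}\le q/k\le c(n/k)^s$. Then, up to such constants,

$$\sup_X\rho_R(X)\asymp r_s,\qquad \sup_{X:\,\mathcal A_s(X)\le\Lambda}\rho_C(X)\asymp r_s,\qquad \sup_X\rho_F(X)\gtrsim r_s .$$

For $s=2$, also $\sup_X\rho_C(X)\asymp r_2$.

Consecutive ranges are separated by a constant factor in $q$, whereas

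$$r_{s+1}/r_s=(k^2/q)^{1/\{2s(s+1)\}}.$$

This is a power of $n$ whenever $k^2/q$ is. By Theorems 1 and 3(b), the jump near $q=n^2/k$ also occurs for well-conditioned fixed effects with no restriction on the design.

*Example 1.* Let $k=n^{.9}$. Table 1 compares $r_s$ with the earlier lower bound $\max(\sqrt q,\,k^{1/2}n^{1/4})$ and with the upper bound from subset $F$ tests.

*Table 1. Exponents of $n$ in Bounds on the Worst-Case Detection Limit*

| $q$ | $s$ | Earlier lower bound | $r_s$ | Subset $F$ tests |
|---|---|---|---|---|
| $n^{1.05}$ | 2 | .700 | .713 | .900 |
| $n^{1.15}$ | 3 | .700 | .792 | .900 |
| $n^{1.25}$ | 4 | .700 | .831 | .900 |
| $n^{1.45}$ | 6 | .725 | .871 | .900 |

NOTE: Logarithmic factors are ignored in the last column.

*Example 2.* Let $k=\tau n$ and $q=Ln$, with $\tau$ and $L$ fixed. Corollary 1 applies for large $n$ when $C\tau^{2-s}\le L\le c\tau^{1-s}$, a range that is nonempty for small $\tau$. There $r_s$ has order $n^{1-1/(2s)}$. Thus the orders $n^{3/4},n^{5/6},n^{7/8},\ldots$ all occur with the three dimensions proportional. For independent normal covariates the order is $n^{1/2}$ throughout.

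## 5. DISCUSSION: WHAT SPARSITY CAN GUARANTEE

Sparsity limits how many moments of noise a signal can imitate. In the settings of Corollary 1, that number is governed by $\log(q/k)/\log(n/k)$. When this ratio is large, $r_s$ has nearly the exponent of $k$. In the worst design, no goodness-of-fit statistic can then improve much on testing all subsets with a union bound.

Two questions remain. The jumps are located only up to a constant factor in $q$. Also, I have not proved a matching upper bound for fixed effects in arbitrary designs, except in the well-conditioned case with $s=2$. The following result suggests that removing the conditioning assumption will be difficult.

*Proposition 1.* Let $W_m$ be the $m\times m^4$ block of Section 3.2 with $s=4$ and $\mathcal V=\mathbb F_m$. Suppose that Theorem 3(b) holds with $\rho_F$ in place of $\rho_C$. Then there is a $c_0>0$ such that the following holds for all large $m$: if every column of $W_m$ is a linear combination of at most $j$ vectors from one list of $L$ vectors, then $Lj\ge c_0m^2$.

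The conclusion is a polynomial lower bound on the query time of linear data structures for an explicit matrix. Dvir, Golovnev, and Weinstein (2019) reported only logarithmic bounds of this kind, and showed that much stronger ones would give new rigid matrices.

## APPENDIX: PROOFS

### Proof of Lemma 1

*Existence of $\psi$.* The Gauss–Hermite rule with $2s-1$ nodes $t_i$ and positive weights $\omega_i$ matches the normal moments of degrees $d=1,\ldots,2s-1$. The Jacobian of these moments with respect to the nodes is $(d\,\omega_it_i^{d-1})$, which is nonsingular. By the implicit function theorem, the weights can be replaced by nearby multiples of $2^{-\ell}$ summing to 1, and the nodes adjusted so that the moments are unchanged. The resulting law is that of a function $\psi$ on $\{-1,1\}^\ell$. It has $\hat\psi(\emptyset)=0$ and $\sum_I\hat\psi(I)^2=1$. Put $K=\max|\psi|$, so that $\|\xi\|\le K$.

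*Properties of the code.* The Weil–Carlitz–Uchiyama bound (MacWilliams and Sloane 1977, chap. 9) states that

$$\Bigl|\sum_{z\in\mathbb F_m}(-1)^{\operatorname{Tr}f(z)}\Bigr|\le(\deg f-1)\sqrt m$$

for a polynomial $f$ of odd degree. Hence vectors in (4) with different coefficients $(a_1,\ldots,a_s)$ satisfy

$$|w'\tilde w|/m\le 2s/\sqrt m. \tag{A.1}$$

In particular, $|\mathcal W|=2M$.

Let $T\subset\mathbb F_m$ with $1\le|T|\le2s-1$. The map $w\mapsto\prod_{z\in T}w(z)$ is a character of $\mathcal W$. If it were trivial, then $|T|$ would be even and $\sum_{z\in T}z^d=0$ for all odd $d\le2s-3$. Squaring extends this to all $1\le d\le2s-2$. But $T\setminus\{0\}$ has between 1 and $2s-2$ elements, so this contradicts the nonsingularity of the Vandermonde matrix. Every such character therefore has mean zero, and any $2s-1$ coordinates of $w$ are independent uniform signs.

It follows that $\xi$ and $\zeta\sim\mathrm N(0,I_m/m)$ have the same moment tensors in degrees below $2s$.

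*The divergence.* Let $p$, $p_0$, and $\phi$ be the densities of $\sqrt a\,\xi+\varepsilon$, $\sqrt a\,\zeta+\varepsilon$, and $\varepsilon$. Then $p_0\ge(1+a/m)^{-m/2}\phi\ge e^{-1/2}\phi$. Bound the divergence by the chi-squared divergence, and use $\int\phi(y-\mu)\phi(y-\nu)/\phi(y)\,dy=e^{\mu'\nu}$. This gives the upper bound

$$e^{1/2}\int\frac{(p-p_0)^2}{\phi}=e^{1/2}\sum_{d\ge2s}\frac{a^d}{d!}\bigl\|E\xi^{\otimes d}-E\zeta^{\otimes d}\bigr\|_F^2 .$$

Let $G=|\xi'\tilde\xi|$ and $G_0=|\zeta'\tilde\zeta|$, where tildes denote independent copies. We have $\|E\xi^{\otimes d}\|_F^2\le EG^d$, and likewise for $\zeta$. The last display is therefore at most

$$2e^{1/2}a^{2s}\bigl\{E(G^{2s}e^{G})+E(G_0^{2s}e^{G_0})\bigr\}. \tag{A.2}$$

Each $w_I$ is uniform on $\mathcal W$, and two independent uniform elements agree up to sign with probability $1/M$. Also $(\sum_I|\hat\psi(I)|)^2\le J$. By (5), (A.1), and Minkowski's inequality,

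$$EG^{2s}\le J^{2s}\{M^{-1}+(2s)^{2s}m^{-s}\},\qquad G\le K^2 .$$

For the normal vector, $E\exp(\sqrt m\,\zeta'\tilde\zeta)=(1-1/m)^{-m/2}\le2$. Thus $E\exp(\sqrt m\,G_0)\le4$, which gives $E(G_0^{2s}e^{G_0})\le C_sm^{-s}$. Since $M\le m^s$, (A.2) is at most $C_sa^{2s}/M$.

### Proof of Theorem 1

Condition (3) implies $n/k\ge C$ and $k\ge q/k\ge C$. Define:

- $m$, the smallest power of 2 that is at least $Jn/k$;
- $M$, the largest power of 2 that is at most $q/k$;
- $B=\lfloor n/m\rfloor$.

For large $C$,

$$m\ge(4sJ)^2,\qquad m^{s-1}\le M\le m^s,\qquad \frac{k}{4J}\le B\le\frac kJ,\qquad \frac{q}{8J}\le BM\le q .$$

Place $B$ blocks on the diagonal, and leave the remaining $n-Bm<m$ rows zero. Complete the design to $q$ columns by repeating columns as evenly as possible. The added columns receive zero coefficients. Each column occurs at most $8J$ times, so (A.1) gives $\mathcal A_s(X)\le8J\{1+(2s)^{2s}\}$.

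Let $a=a_0(q/k^2)^{1/(2s)}$, where $0<a_0\le1$, and put $\delta=a/m$. Give the blocks independent means $\sqrt a\,\xi$, with coefficients read from (5). The resulting $\beta$ is $k$-sparse.

The divergence of $\mathrm N(0,1)$ from $\mathrm N(0,1+\delta)$ is at most $\delta^2/4$. By Lemma 1, the divergence of the law of $X\beta+\varepsilon$ from $\mathrm N(0,(1+\delta)I_n)$ is therefore at most

$$C_sBa^{2s}/M+m\delta^2/4\le2C_sa_0^{2s}+a_0^2 .$$

By Pinsker's inequality, the total variation distance is at most $\eta/2$ when $a_0$ is small.

Since $E\|\xi\|^2=1$ and $\|\xi\|\le K$, Chebyshev's inequality shows that the event $\mathcal E=\{\|X\beta\|^2\ge Ba/2\}$ fails with probability at most $4K^2/B$. This is at most $\eta/2$ for large $C$. Condition $\beta$ on $\mathcal E$. Then (b) holds, and so does (a), because $Ba/2\ge a_0r_s/(8J)$.

Fewer than $J$ distinct columns are active in each block. By (A.1) and Gershgorin's theorem, the eigenvalues of $X_S'X_S$ lie in $[1/2,3/2]$.

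Finally, the vectors $w_I$ for distinct nonempty $I$ are pairwise independent and symmetric. Hence, before conditioning, $E(\beta\beta')$ is diagonal with trace $Ba$. After conditioning,

$$E(bb'\mid\mathcal E)\preceq \frac{4}{Ba}\,E(\beta\beta'),$$

and the right side has trace 4. This proves (c).

### Facts About Harmonic Polynomials

For a homogeneous polynomial $f$, let $\|f\|_F$ be the Frobenius norm of its symmetric coefficient tensor. In the corresponding inner product, $\langle(v'y)^d,(x'y)^d\rangle=(v'x)^d$. In degree $2s$, the orthogonal projection onto harmonic polynomials is

$$Hf=\sum_{j=0}^s\frac{(-1)^j\,\|y\|^{2j}\,\Delta^jf}{2^j\,j!\,\prod_{l=1}^j(n+4s-2-2l)}, \tag{A.3}$$

where $\Delta$ is the Laplacian (Dai and Xu 2013, chap. 1). A homogeneous harmonic $h$ of degree $d$ satisfies

$$Eh(\mu+\varepsilon)=h(\mu),\qquad Eh(\varepsilon)^2=d!\,\|h\|_F^2 . \tag{A.4}$$

Write $Z_v=H\{(v'y)^{2s}\}$. For unit vectors $v$ and $u$, $Z_v(u)=g_s(v'u)$. By (A.3) and Young's inequality, there is a constant $C_1=C_1(s)$ such that, for every $v$ and every unit $u$,

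$$Z_v(u)\ge\tfrac12(v'u)^{2s}-C_1\|v\|^{2s}n^{-s}. \tag{A.5}$$

I also use the inequality of Carbery and Wright (2001, thm. 8). If $Q\not\equiv0$ is a nonnegative polynomial of degree at most $d$, then

$$P\{Q(\varepsilon)\le\gamma\,EQ(\varepsilon)\}\le C_0\,d\,\gamma^{1/d},$$

where $C_0$ is an absolute constant.

*Lemma 2.* Let $r,\kappa>0$, and let $\mathcal P$ be a convex set of laws of a unit vector $u$. Suppose that for each $\pi\in\mathcal P$ and each set $A$ with $\pi(A)\ge\alpha/4$, there are $t\in\{1,\ldots,s\}$ and a homogeneous harmonic $h$ of degree $2t$ with

$$\|h\|_F=1,\qquad E_\pi\{h(u)\mid A\}\ge\kappa r^{-t}. \tag{A.6}$$

Then there is a constant $C=C(s,\alpha,\kappa)$ with the following property. If $n\ge Cr$, a single level-$\alpha$ test has power at least $1-\alpha$ against every signal that has size at least $Cr$ and whose direction $X\beta/\|X\beta\|$ has its law in $\mathcal P$.

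*Proof.* Let $\mathcal Q$ be the convex hull of the polynomials $r^{2t}h^2$, where $1\le t\le s$ and $h$ is homogeneous and harmonic of degree $2t$ with $\|h\|_F=1$. This set is compact. Put $\theta=\alpha\kappa^2/16$.

Fix $\pi$, and let $Q\in\mathcal Q$ maximize $E_\pi\log\{\theta+Q(u)\}$. The first-order condition gives

$$E_\pi\frac{\tilde Q}{\theta+Q}\le E_\pi\frac{Q}{\theta+Q}\le1\qquad\text{for all }\tilde Q\in\mathcal Q .$$

Suppose that $A=\{Q\le\theta\}$ had probability at least $\alpha/4$. With $h$ from (A.6) and $\tilde Q=r^{2t}h^2$, the left side would be at least $(\alpha/4)\kappa^2/(2\theta)=2$. Hence $E_\pi\min(1,Q/\theta)\ge1-\alpha/4$.

This last expectation is concave and continuous in $Q$ and affine in $\pi$. By the minimax theorem (Fan 1953), one $Q\in\mathcal Q$ satisfies the same bound for all $\pi\in\mathcal P$. For this $Q$,

$$\pi(Q<\theta/2)\le\alpha/2\qquad\text{for all }\pi\in\mathcal P .$$

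Write $Q=\sum_tr^{2t}Q_t$, with $Q_t$ homogeneous of degree $4t$. Reject when

$$T=\sum_{t=1}^sn^{2t}Q_t(Y/\|Y\|)>(2s)!/\alpha .$$

The length and direction of $\varepsilon$ are independent, and $E\|\varepsilon\|^{4t}\ge n^{2t}$. Thus (A.4) gives $ET\le(2s)!$ under the null hypothesis, and the level is at most $\alpha$.

Now condition on $X\beta=\sigma Ru$, where $R^2\ge Cr$ and $Q(u)\ge\theta/2$. Choose $t$ with $r^{2t}Q_t(u)\ge\theta/(2s)$. By (A.4) and Jensen's inequality, $EQ_t(Ru+\varepsilon)\ge R^{4t}Q_t(u)$. By the Carbery–Wright and Markov inequalities, there is a $\gamma=\gamma(s,\alpha)>0$ such that

$$Q_t(Ru+\varepsilon)\ge\gamma R^{4t}Q_t(u)\quad\text{and}\quad\|Ru+\varepsilon\|^2\le4(R^2+n)/\alpha$$

hold together with probability at least $1-\alpha/2$. On this event,

$$T\ge\frac{\gamma\theta}{2s}\left\{\frac{\alpha nR^2}{4r(n+R^2)}\right\}^{2t}\ge\frac{\gamma\theta}{2s}\left(\frac{\alpha C}{8}\right)^{2t}.$$

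This exceeds the threshold for large $C$, which proves the lemma.

Under (6), $r_s\le k\le c^{1/s}n$. In each application below, $\kappa$ does not depend on $c$. The requirement $n\ge Cr_s$ is therefore met by taking $c$ small.

### Proof of Theorem 2

The laws of $u=Xb$ allowed by Definition 2 form a convex set. Conditioning on an event of probability at least $\alpha/4$ replaces $\Lambda$ by $\Lambda'=4\Lambda/\alpha$. It thus suffices to verify (A.6) without conditioning, for a $k$-sparse $b$ satisfying

$$\|Xb\|=1,\qquad E(bb')\preceq\operatorname{diag}(d_i),\qquad \sum_id_i\le\Lambda' .$$

Discard the indices for which $b_i=0$ almost surely, and define

$$p_i=\frac{(E|b_i|)^2}{d_i},\qquad v_i=\frac{E(b_iu)}{E|b_i|}.$$

Since $d_i\ge Eb_i^2$, we have $p_i\le P(b_i\ne0)$, and so $\sum p_i\le k$. Moreover,

$$1=E\|u\|^2=\sum_ix_i'E(b_iu)\le\sum_i\sqrt{d_ip_i}\,\|v_i\|\le\Bigl(\Lambda'\sum_ip_i\|v_i\|^2\Bigr)^{1/2}.$$

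Hölder's inequality now gives

$$V:=\sum_ip_i\|v_i\|^{2s}\ge(\Lambda')^{-s}k^{1-s}. \tag{A.7}$$

Consider the linear map that sends a complex random variable $g$ to the vector with entries $E(b_ig)/E|b_i|$. It has norm at most 1 from $L^\infty$ to $\ell^\infty$. It also has norm at most 1 from $L^2$ to $\ell^2$ with weights $p_i$, because $E(bb')\preceq\operatorname{diag}(d_i)$ implies Bessel's inequality

$$\sum_i|E(b_ig)|^2/d_i\le E|g|^2 .$$

By the Riesz–Thorin theorem, it has norm at most 1 from $L^{2s}$ to weighted $\ell^{2s}$. Taking $g=x'u$ gives

$$\sum_jp_j(x'v_j)^{2s}\le E(x'u)^{2s}\qquad\text{for every }x\in\mathbb R^n. \tag{A.8}$$

Let

$$h=\sum_ip_iZ_{v_i},\qquad N^2=\sum_{i,j}p_ip_j(v_i'v_j)^{2s}.$$

Since $H$ is an orthogonal projection, $\|h\|_F\le N$. The diagonal terms of $N^2$ give $N^2\ge V^2/q$. By (A.7), it follows that

$$N\ge(\Lambda')^{-s}r_s^{-s},\qquad V\le(\Lambda')^sqk^{s-1}N^2 .$$

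Apply (A.5), and then (A.8) with $x=v_i$:

$$Eh(u)\ge\tfrac12N^2-C_1n^{-s}V\ge N^2\Bigl\{\tfrac12-C_1(\Lambda')^s\frac{qk^{s-1}}{n^s}\Bigr\}\ge\tfrac14N^2 .$$

The last step uses (6) with $c$ small. Thus $h\ne0$, and $h/\|h\|_F$ satisfies (A.6) with $t=s$, $r=r_s$, and $\kappa=(\Lambda')^{-s}/4$. Lemma 2 completes the proof.

### Proof of Theorem 3

Let $u=Xb$ be a unit vector, where $b$ is well conditioned with support $S$. Then $\|b\|^2\le\Lambda$. Let $\mathcal P$ be the set of all laws on such vectors $u$. It is convex and closed under conditioning.

(a) Since $1=\sum_{i\in S}b_ix_i'u$, we have $\sum_{i\in S}(x_i'u)^2\ge1/\Lambda$. Hence $\sum_i(x_i'u)^{2s}\ge\Lambda^{-s}k^{1-s}$. For $h=\sum_iZ_{x_i}$ and small $c$, (A.5) and (6) give

$$h(u)\ge\tfrac14\Lambda^{-s}k^{1-s},\qquad\|h\|_F^2\le q\,\mathcal A_s(X)\le\Lambda q .$$

So (A.6) holds with $\kappa=\Lambda^{-s-1/2}/4$. The same $h$ works for every $u$, so in the proof of Lemma 2 we may take $Q=r_s^{2s}h^2/\|h\|_F^2$. This gives the test (7).

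(b) Put $r=r_2$, and note that $r^2=k\sqrt q\ge q\ge n$. Let $\kappa=1/(64\Lambda^3)$. Suppose that (A.6) fails. Then some law in $\mathcal P$ satisfies

$$|Eh(u)|\le\kappa r^{-t}\|h\|_F \tag{A.9}$$

for all homogeneous harmonic $h$ of degree $2t$, $t=1,2$.

Let $\Sigma=E(uu')$. Applying (A.9) to $y'(\Sigma-I/n)y$ gives $\|\Sigma-I/n\|_F\le\kappa/r$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues at most $2/n$. An eigenvalue $\lambda>2/n$ satisfies $\lambda\le2n(\lambda-1/n)^2$. Therefore

$$E\|Pu\|^2\ge1-2n\kappa^2/r^2\ge\tfrac12 .$$

Let $A_1,\ldots,A_{q'}$, with $q'\le q$, be a Frobenius-orthonormal basis for the span of the matrices $Px_ix_i'P$. Define

$$f(y)=\sum_l(y'A_ly)^2 .$$

Its coefficient tensor is the symmetrization of $\sum_lA_l\otimes A_l$, so $\|f\|_F\le\sqrt q$. I bound $Ef(u)$ from both sides.

*Lower bound.* The Gram matrix of $\{Px_ix_i'P:i\in S\}$ is the entrywise square of $X_S'PX_S$. The latter is nonnegative definite, with norm at most $\Lambda$ and diagonal entries at most 1. By Schur's inequality, its entrywise square also has norm at most $\Lambda$. In addition,

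$$\|Pu\|^4=\Bigl(\sum_{i\in S}b_ix_i'Pu\Bigr)^2\le\Lambda\sum_{i\in S}(x_i'Pu)^2 .$$

Since $f(u)$ is the squared length of the projection of $uu'$ on the span of the $A_l$, these facts give

$$f(u)\ge\frac1\Lambda\sum_{i\in S}(x_i'Pu)^4\ge\frac{\|Pu\|^8}{\Lambda^3k}.$$

By Jensen's inequality,

$$Ef(u)\ge\frac1{16\Lambda^3k}. \tag{A.10}$$

*Upper bound.* We have $\Delta^2f=8Ef(\varepsilon)\ge0$. So (A.3) gives $f\le Hf+\Delta f/\{2(n+4)\}$ on the unit sphere, where

$$\Delta f(y)=\sum_l\bigl\{8\|A_ly\|^2+4(\operatorname{tr}A_l)\,y'A_ly\bigr\}.$$

Because $A_l=PA_lP$, we have $E\|A_lu\|^2\le2/n$. By the Cauchy–Schwarz and Bessel inequalities,

$$\sum_l\operatorname{tr}(A_l)\operatorname{tr}(A_l\Sigma)\le\sqrt n\,\|\Sigma\|_F\le2 .$$

Thus $E\Delta f(u)\le16q/n+8\le24q/n$. Applying (A.9) to $Hf$ gives

$$Ef(u)\le\frac{\kappa\sqrt q}{r^2}+\frac{12q}{n^2}\le\frac{\kappa+12c}{k}.$$

For small $c$ this contradicts (A.10). Hence (A.6) holds, and Lemma 2 applies.

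### Proof of Proposition 1

Suppose that $Lj<c_0m^2$, where $c_0$ is small. We may assume that the $L$ vectors have unit length. The rows of $W_m$ are orthogonal, so $L\ge m$ and $j<c_0m$.

Form a design with $m^4$ diagonal blocks, each having these $L$ vectors as its columns. Then $n=m^5$ and $q=Lm^4$. Put $k=Jjm^4$, with $J$ as in Section 3.2 for $s=4$. For small $c_0$ we have $k\le n\le q\le k^2$ and $qk/n^2\le Jc_0$. The assumed bound therefore gives

$$\rho_F(X)\le Ck^{1/2}q^{1/4}=CJ^{1/2}m^3(j^2L)^{1/4}=O(m^{15/4}).$$

On the other hand, give the blocks independent means $\sqrt{a_0}\,\xi$. By (5), this signal is $k$-sparse in the new design. By Lemma 1 with $M=m^4$, the response has divergence at most $C_4a_0^8$ from white noise. The size of the signal is at least $a_0m^4/2$ with probability tending to 1. Conditioning on this event, as in the proof of Theorem 1, gives $\rho_F(X)\ge a_0m^4/2$ for a small constant $a_0$. The two bounds are incompatible for large $m$.
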